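\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand\egaldef{\stackrel{\mbox{\upshape\tiny def}}{=}}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}

\title{Belief Propagation and Graph Covers:\\
the Optimal Local Condition for Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the weakest local condition that guarantees the stability
of a fixed point of belief propagation (BP), for arbitrary finite
alphabets, factor graphs and periodic update schedules. A local
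condition that holds on a graph also holds on its finite covers, so the
relevant quantity is the supremum $\rho_*$ of the spectral radius of the
Jacobian over these covers. We give an exact formula for $\rho_*$ in
terms of linear matrix inequalities, one per node of the graph, that
depend on a spectral parameter. If $\rho_*<1$, the fixed point is stable
on all covers, with a common rate and a common radius of attraction. If
$\rho_*>1$, no local condition can certify it. For parallel updates, a
single semidefinite test already contains the known correlation
conditions and is optimal within a factor $4$ (a factor $2$ for pairwise
models), whereas those conditions can be off by an unbounded factor.
Three toy models illustrate the results.
\end{abstract}

\section{Introduction}

Road traffic can be reconstructed from a few probe vehicles by encoding
historical marginals as a fixed point of belief propagation (BP) on a
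space-time graph. This is the method of Furtlehner, Lasgouttes and de La
Fortelle~\cite{FLF}. The algorithm can only be expected to return the
encoded fixed point if it is stable, and one would like to know how much
correlation is compatible with stability, independently of the size of
the network.

For binary variables, pairwise interactions and parallel updates,
Proposition~4.5 of~\cite{FLF} gives two answers. The first one expresses
the Jacobian $J$ in terms of the beliefs, which reduces the question to
its spectral radius $\rho(J)$, a quantity that depends on the whole
graph. The second one is the local sufficient condition
\begin{equation}\label{eq:old}
 |b_{\alpha\beta}(1|1)-b_{\alpha\beta}(1|0)|<\frac{1}{q_\alpha-1}
 \qquad\text{for all neighbors }\alpha,\beta,
\end{equation}
where $q_\alpha$ is the degree of $\alpha$. For general alphabets and
factor graphs, Martin, Lasgouttes and Furtlehner~\cite{MLF} obtained the
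condition $\lambda_1\mu_2<1$, where $\lambda_1$ is the Perron eigenvalue
of the non-backtracking matrix of the graph and $\mu_2$ is the largest
maximal correlation between two variables of a factor. They showed that
it is sharp for homogeneous models. The bound
$\rho(J)\le\rho(\bar J)$ of Watanabe and Fukumizu~\cite{WF}, in which
each block of $J$ is replaced by its norm, gives the finer condition
$\rho(\bar J)<1$. Conditions of the same form on the potentials imply
global convergence~\cite{MK}.

All these conditions pass from a graph to its finite covers. It is a
familiar idea that message passing cannot distinguish a graph from its
covers~\cite{Von}. For Gaussian models, Ruozzi and Tatikonda~\cite{RT}
used it to explain walk-summability, which is positive definiteness on
all covers; see~\cite{Wat} for recent developments. In our setting it
sets a limit on local conditions: none of them can hold if
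\[
 \rho_*=\sup\{\text{spectral radius of the Jacobian on a finite cover}\}
\]
exceeds $1$. For binary pairwise models with parallel updates, a cover
with two sheets removes all signs, and $\rho_*=\rho(\bar J)$. With three
states per variable, or three variables per factor, this is no longer
true, and we know of no earlier general determination of $\rho_*$.

We show in this paper that this limit can be computed and reached.
Theorem~\ref{thm:main} identifies $\rho_*$ exactly, for any alphabets,
factors, damping and periodic schedule. It replaces~\eqref{eq:old} by a
condition which, apart from the boundary case $\rho_*=1$, is necessary
and sufficient for stability on all covers. For parallel updates we also
define a number $\nu$ through a single system of linear matrix
inequalities, and prove that
\[
 \rho(J)\le\rho_*\le\nu\le\rho(\bar J)\le\lambda_1\mu_2,
 \qquad \nu\le4\rho_*.
\]
The gain can be large. In a model with $N$ states and correlation
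$\kappa$, the conditions of~\cite{MLF,WF} require $\kappa<1/(2N-1)$,
while the true threshold is $(N-1)/(N+1)$.

The proof has two parts. The first one replaces the permutations that
define a cover by unitary matrices and applies convex duality. This
follows the dissipativity method of robust control, and in particular
Langbort, Chandra and D'Andrea~\cite{LCD}. The second part, which is the
main new step, shows that nothing is lost in this replacement. A theorem
of Lubotzky and Shalom~\cite{LS} on free groups would give approximate
eigenvectors on finite covers, but the Jacobian is not normal, and these
need not correspond to nearby eigenvalues. Uniformly random covers do not
help either: their new eigenvalues are controlled by the universal
cover~\cite{BC}, which is also the level reached by lower bounds of
Alon--Boppana type~\cite{McK}. We use instead random covers with a
planted structure, together with the polynomial method of Chen,
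Garza-Vargas, Tropp and van Handel~\cite{CGTV}. That method was designed
to exclude outlying eigenvalues; here it serves to produce them.

Section~\ref{sec:model} recalls the algorithm and its linearization. The
problem and its solution are stated in Section~\ref{sec:problem}, and the
proofs are the subject of Section~\ref{sec:proofs}. Simpler conditions
and toy models come in Section~\ref{sec:explicit}, and
Section~\ref{sec:conclusion} lists some remaining questions.

\section{Beliefs and correlation operators}\label{sec:model}

Let $\V$ be a finite set of variables $\tau_\alpha$, each with a finite
alphabet of at least two letters, and let $\F$ be a nonempty set of
factors, that is, of subsets $a\subset\V$ with at least two elements. The
joint law is proportional to
$\prod_\alpha\phi_\alpha(\tau_\alpha)\prod_a\psi_a(\tau_a)$, where all
functions are positive. The factor graph $\G$ has nodes $\V\cup\F$ and
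edges $\E=\{(a,\alpha):\alpha\in a\}$. Messages are positive functions,
defined up to a constant factor, and the BP update is
\[
 m_{a\to\alpha}(\tau_\alpha)\gets\sum_{\tau_{a\setminus\alpha}}
 \psi_a(\tau_a)\prod_{\beta\in a\setminus\alpha}n_{\beta\to a}(\tau_\beta),
 \qquad
 n_{\beta\to a}\egaldef\phi_\beta\prod_{c\ni\beta,\ c\ne a}m_{c\to\beta}.
\]
A fixed point is chosen once and for all. Its beliefs are the probability
laws $b_a\propto\psi_a\prod_{\beta\in a}n_{\beta\to a}$ and their
one-variable marginals $b_\alpha$. Any positive and compatible family of
beliefs occurs in this way, with $\phi_\alpha=b_\alpha$,
$\psi_a=b_a/\prod_{\alpha\in a}b_\alpha$ and constant messages.

Let $H_\alpha$ be the space of functions of $\tau_\alpha$ with mean zero
under $b_\alpha$, with the scalar product of $L^2(b_\alpha)$. For
distinct $\alpha,\beta\in a$, the \emph{correlation operator} is
\[
 C^a_{\alpha\beta}:H_\beta\to H_\alpha,\qquad
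 C^a_{\alpha\beta}f\egaldef\Ex_{b_a}[f(\tau_\beta)\mid\tau_\alpha].
\]
Its adjoint is $C^a_{\beta\alpha}$. Its norm is the maximal correlation of
$\tau_\alpha$ and $\tau_\beta$, so that
$\mu_2=\max\|C^a_{\alpha\beta}\|<1$. Put $H_e=H_\alpha$ for
$e=(a,\alpha)$, and define two symmetric operators on
$H=\bigoplus_{e\in\E}H_e$ by
\[
 (Ay)_{a\alpha}\egaldef\sum_{\beta\in a\setminus\alpha}
    C^a_{\alpha\beta}\,y_{a\beta},
 \qquad
 (Bx)_{a\alpha}\egaldef\sum_{c\ni\alpha,\ c\ne a}x_{c\alpha}.
\]
Spaces are complexified whenever eigenvalues are considered.

As in~\cite{FLF}, we take the fixed point as a reference. A general set of
messages is obtained by multiplying the message on each edge $e$ by
$\exp x_e$, with $x\in H$. The update then reads $x\gets\Theta(x)$, where
\[
 \Theta(x)_{a\alpha}=\log\Ex_{b_a}\Bigl[\exp\sum_{\beta\in a\setminus\alpha}
 (Bx)_{a\beta}(\tau_\beta)\Bigm|\tau_\alpha\Bigr]-\text{(its mean)}.
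\]
Differentiating at $0$ gives the Jacobian of~\cite{FLF,MLF,WF} in the form
$J=AB$. Say that $(c,\beta)$ \emph{feeds} $(a,\alpha)$ if
$\beta\in a\setminus\alpha$ and $c\ne a$. The corresponding block of $J$ is
$C^a_{\alpha\beta}$, and all other blocks vanish. We write $\bar J$ for the
$\E\times\E$ matrix of the norms of these blocks. Since $\lambda_1$ is the
spectral radius of the $0$--$1$ matrix of the feeding relation,
$\rho(\bar J)\le\lambda_1\mu_2$.

A \emph{schedule} of period $p$ is a family of weights
$\omega_e(t)\in[0,1]$, $0\le t<p$. At step $t$, every $x_e$ is replaced by
$(1-\omega_e(t))x_e+\omega_e(t)\Theta(x)_e$. This includes damped updates
and sequential updates in any order, with or without repetitions. With
$\Omega_t=\bigoplus_e\omega_e(t)I$, the Jacobian of one period is
\begin{equation}\label{eq:M}
 M\egaldef(I-\Omega_{p-1}+\Omega_{p-1}J)\cdots(I-\Omega_0+\Omega_0J).
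\end{equation}
Parallel BP is the case $p=1$, $\Omega_0=I$, $M=J$. Stability always means
local asymptotic stability. It holds if $\rho(M)<1$ and fails if
$\rho(M)>1$.

\section{Stability on the covers of the graph}\label{sec:problem}

\subsection{Statement of the stability problem}

A \emph{cover} of $\G$ with $n$ sheets is given by a permutation $\pi_e$ of
$\{1,\dots,n\}$ for each edge $e=(a,\alpha)$. It has $n$ copies of every
node, and copy $k$ of $a$ is joined to copy $\pi_e(k)$ of $\alpha$. The
potentials, the fixed point and the schedule are copied to the cover.

More generally, let $T=(T_e)_{e\in\E}$ be operators on a Hilbert space
$\mathcal H$. On $H\otimes\mathcal H$, write $T$ for
$\bigoplus_e I\otimes T_e$, and $A$, $B$, $\Omega_t$ for $A\otimes I$,
$B\otimes I$, $\Omega_t\otimes I$. Let
\[
 J[T]\egaldef TAT^*B,\qquad\text{with blocks}\quad
 C^a_{\alpha\beta}\otimes T_{a\alpha}T_{a\beta}^*,
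\]
and let $M[T]$ be given by~\eqref{eq:M} with $J[T]$ in place of $J$. The
Jacobian on a cover is $M[T]$, where $T_e$ is the matrix of $\pi_e$. Thus
\[
 \rho_*\egaldef\sup\bigl\{\rho(M[T]):\ T_e\text{ permutation matrices
 of any common size}\bigr\}.
\]

Call a condition on the graph, the fixed point and the schedule
\emph{local} if it passes to finite covers. This is true of any condition
that is checked node by node, like~\eqref{eq:old}. It is also true of
$\rho(\bar J)<1$, because a positive vector $w$ with $\bar Jw<w$ can be
copied to a cover, and likewise of $\lambda_1\mu_2<1$. A local condition
that guarantees stability must imply $\rho_*\le1$. Conversely, $\rho_*<1$
guarantees stability, and it is local because a cover of a cover is a
cover. Up to the boundary case, it is therefore the best local condition.
The problem is to express it on $\G$ itself.

\subsection{The optimal condition}

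Attach to each edge a \emph{signal}
$\xi_e=(x_e(t),y_e(t))_{0\le t<p}\in H_e^{2p}$, which describes the
perturbations sent in both directions during one period. For
$\lambda\in\C$, put $x(p)=\lambda x(0)$ and consider, for $0\le t<p$, the
equations
\begin{align}
 y(t)&=Bx(t),\label{eq:var}\\
 x(t+1)&=(I-\Omega_t)x(t)+\Omega_tAy(t).\label{eq:fac}
\end{align}
The system~\eqref{eq:var} splits into one subsystem for each variable
$\alpha$, involving only the edges at $\alpha$. Let $S_\alpha$ be its space
of solutions. In the same way, \eqref{eq:fac} defines a space
$S_a(\lambda)$ of signals on the edges at each factor $a$.

A \emph{certificate at $\lambda$} is a family of Hermitian operators
$\Pi_e$ on $H_e^{2p}$ such that, at every variable and every factor,
\begin{equation}\label{eq:cert}
\begin{aligned}
 \sum_{a\ni\alpha}\langle\xi_{a\alpha},\Pi_{a\alpha}\xi_{a\alpha}\rangle&<0
 &&\text{for all }\xi\in S_\alpha\setminus\{0\},\\
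 \sum_{\alpha\in a}\langle\xi_{a\alpha},\Pi_{a\alpha}\xi_{a\alpha}\rangle&>0
 &&\text{for all }\xi\in S_a(\lambda)\setminus\{0\}.
\end{aligned}
\end{equation}
If $\langle\xi_e,\Pi_e\xi_e\rangle$ is read as a flow of energy from the
variable to the factor, these inequalities say that every node absorbs
energy. They are linear in $\Pi$, so that finding a certificate is a
semidefinite feasibility problem.

\begin{theo}\label{thm:main}
The set $\Sigma$ of complex numbers without a certificate is compact and
nonempty. With $D=2p\dim H$,
\begin{equation}\label{eq:main}
 \rho_*=\max_{\lambda\in\Sigma}|\lambda|
 =\max\bigl\{\rho(M[U]):\ U_e\text{ unitary of size }D\bigr\}.
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] $\rho_*<1$ if, and only if, $\rho(M)<1$ and there is a
certificate at every $\lambda$ of modulus $1$.
\item[(ii)] If $\rho_*<r<1$, there are $\delta,c>0$ such that, on every
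finite cover, BP started from $x$ with $\|x\|\le\delta$ is within
$c\,r^k\|x\|$ of the fixed point after $k$ periods. Here
$\|x\|^2=\sum_e\|x_e\|^2$, summed over the edges of the cover.
\item[(iii)] If some $\lambda$ with $|\lambda|>1$ has no certificate, the
fixed point is unstable on some finite cover, and so satisfies no local
sufficient condition for stability.
\end{enumerate}
\end{theo}

In particular, when the beliefs and the weights are rational, the
condition $\rho_*<1$ is decidable, by~\eqref{eq:main} and Tarski's theorem.
This is so although the supremum over covers need not be attained
(Section~\ref{sec:toys}).

\section{Some spectral properties of covers}\label{sec:proofs}

\subsection{Certificates and unitary matrices}

\begin{prop}\label{prop:dual}
If there is a certificate at $\lambda$, then there is $c_\lambda>0$ such
that
\begin{equation}\label{eq:resolvent}
 \|(\lambda-M[U])x\|\ge c_\lambda\|x\|
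\end{equation}
for all $x$ and all families $U$ of unitary matrices of any common size.
Otherwise, $\lambda$ is an eigenvalue of $M[U]$ for some family of unitary
matrices of size $D$.
\end{prop}

\begin{proof}
Let $S=\bigoplus_\alpha S_\alpha$ and $S'=\bigoplus_aS_a(\lambda)$, two
subspaces of the $D$-dimensional space $\bigoplus_eH_e^{2p}$. A certificate
is a block diagonal operator $\Pi=\bigoplus_e\Pi_e$ that is negative
definite on $S$ and positive definite on $S'$.

Assume that $\Pi$ exists. Given $U$ and $x$, run the linearized schedule
with $J[U]$ from $x(0)=x$, and put $y(t)=Bx(t)$. This gives
$\xi\in S\otimes\mathcal H$ with $\|\xi\|\ge\|x\|$. Let $\eta=U^*\xi$. Since
$\Pi\otimes I$ commutes with $U$,
\[
 \langle\eta,\Pi\eta\rangle=\langle\xi,\Pi\xi\rangle\le-c_1\|\eta\|^2,
\]
where $c_1>0$ depends only on $\Pi$. The orthogonal projection $\eta'$ of
$\eta$ on $S'\otimes\mathcal H$ satisfies $\langle\eta',\Pi\eta'\rangle\ge0$,
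whence $c_1\|\eta\|\le2\|\Pi\|\,\|\eta-\eta'\|$. On the other hand, $\eta$
solves~\eqref{eq:fac} for $t<p-1$, and for $t=p-1$ it does so up to an
error of norm $\|(\lambda-M[U])x\|$. The matrix of the
system~\eqref{eq:fac} does not depend on $U$. If $c_2$ is the norm of its
pseudo-inverse, then $\|\eta-\eta'\|\le c_2\|(\lambda-M[U])x\|$, and
\eqref{eq:resolvent} follows.

For the second assertion, consider the compact convex set of families of
diagonal blocks
\[
 \bigl\{(Y_{ee}-X_{ee})_{e\in\E}:\ X,Y\succeq0,\
 \operatorname{ran}X\subset S,\ \operatorname{ran}Y\subset S',\
 \tr X+\tr Y=1\bigr\}.
\]
If it does not contain $0$, some linear form
$\sum_e\tr\Pi_e(Y_{ee}-X_{ee})$ is positive on it. Taking $X=0$ and then
$Y=0$ shows that $\Pi$ is a certificate. Hence, if there is no certificate,
there are such $X$ and $Y$ with $X_{ee}=Y_{ee}$ for all $e$, and both have
trace $1/2$. Write $X=\xi\xi^*$ and $Y=\eta\eta^*$ with $D\times D$ matrices,
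seen as vectors $\xi\in S\otimes\C^D$ and $\eta\in S'\otimes\C^D$. The
equality $\xi_e\xi_e^*=\eta_e\eta_e^*$ gives a unitary $U_e$ with
$\xi_e=(I\otimes U_e)\eta_e$. The components of $\xi$ then satisfy
\[
 y(t)=Bx(t),\qquad x(t+1)=(I-\Omega_t+\Omega_tJ[U])x(t),
 \qquad x(p)=\lambda x(0).
\]
Since $\xi\ne0$, we have $x(0)\ne0$, and $x(0)$ is the required eigenvector.
\end{proof}

\subsection{Random covers and doubly stochastic matrices}

We now have to return from unitary matrices to permutations. Two standard
facts will be used. The first is Markov's inequality: a real polynomial $F$
of degree at most $d$ satisfies
\begin{equation}\label{eq:markov}
 \max_{[0,z_0]}|F'|\le\frac{2d^2}{z_0}\max_{[0,z_0]}|F|.
\end{equation}
The second is that, if two matrices satisfy
\begin{equation}\label{eq:traces}
 |\tr X^k-\tr Y^k|\le c\,k^4r^k\qquad\text{for all }k\ge1,
\end{equation}
then they have the same eigenvalues of modulus larger than $r$. Indeed, the
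rational function $\sum_{k\ge1}(\tr X^k-\tr Y^k)z^k$ has a pole at
$1/\lambda$ whenever the multiplicities of $\lambda\ne0$ in $X$ and $Y$
differ. For $Y=0$, the conclusion is $\rho(X)\le r$.

Let $\Delta\egaldef\prod_t(I-\Omega_t)$, so that $M[0]=\Delta\otimes I$.

\begin{prop}\label{prop:stoch}
One has $\rho(\Delta)\le\rho_*$, and $\rho(M[T])\le\rho_*$ for every family
$T$ of doubly stochastic matrices of a common size.
\end{prop}

\begin{proof}
Let $K$ be the size of the $T_e$. By Birkhoff's theorem and the continuity
of the spectral radius, we may assume that their entries are rational, with
common denominator $n_0$.

\smallskip\noindent\emph{Step 1: phases.}
Suppose that each $U_e$ is a permutation matrix whose nonzero entries have
been multiplied by numbers of modulus $1$. Then
\begin{equation}\label{eq:phases}
 \rho(M[U])\le\rho_*.
\end{equation}
Indeed, if all these numbers are $h$-th roots of unity, replace
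$e^{2\mathrm i\pi j/h}$ by the $j$-th power of the cyclic shift of size $h$.
This defines a cover. Diagonalizing the shift shows that $M[U]$ is a direct
summand of its Jacobian. The general case follows by continuity.

\smallskip\noindent\emph{Step 2: a random model.}
Let $n$ be a multiple of $n_0$, and take $Kn$ sheets, divided into $K$ types
of $n$ sheets each. For each $e$, fix a permutation that sends exactly
$nT_e(i,j)$ sheets of type $j$ to sheets of type $i$. Compose it on both
sides with independent uniform permutations that preserve types, and call
the result $\pi_e$. Write $(n)_k=n(n-1)\cdots(n-k+1)$. A given partial
matching with $k_{ij}$ pairs of type $(i,j)$ is contained in $\pi_e$ with
probability
\begin{equation}\label{eq:proba}
 \frac{\prod_{i,j}(nT_e(i,j))_{k_{ij}}}
 {\prod_i(n)_{\sum_jk_{ij}}\ \prod_j(n)_{\sum_ik_{ij}}}.
\end{equation}
Here the numerator counts the choices of the pairs of the fixed permutation
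that are moved to the given ones, and the denominator is the inverse
probability of each choice.

Fix $s_0\in(0,1)$. The Poisson kernel is positive, so for $s$ in an interval
$\mathcal I$ around $s_0$,
\[
 \sum_{h\in\mathbb Z}s_0^{|h|}e^{\mathrm ih\theta}+2(s-s_0)\cos\theta
\]
is an even probability density with respect to $d\theta/2\pi$. Its Fourier
coefficients of order $\pm1$ equal $s$, and \emph{the other ones do not
depend on $s$}. Let $U_e$ be the matrix of $\pi_e$, with its nonzero entries
multiplied by phases $e^{\mathrm i\theta}$ drawn from this law. All choices
are independent, and $\Ex_s$ denotes the expectation.

\smallskip\noindent\emph{Step 3: expansion of the traces.}
Fix $k\ge1$ and put $L=2pk$. For any family $W$ of matrices acting on a
space $\mathcal H$, expanding~\eqref{eq:M} gives
\begin{equation}\label{eq:expansion}
 \tr M[W]^k=\dim\mathcal H\cdot\tr\Delta^k+\sum_\gamma c_k(\gamma)\tr W(\gamma),
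\end{equation}
with real coefficients $c_k(\gamma)$ that do not depend on $W$. The sum is
over the sequences $\gamma=(e_0,\dots,e_\ell=e_0)$, $1\le\ell\le pk$, in which
each $e_h=(a_h,\alpha_h)$ is fed by $e_{h+1}$, and
\[
 W(\gamma)=W_{a_0\alpha_0}W^*_{a_0\alpha_1}\cdots
 W_{a_{\ell-1}\alpha_{\ell-1}}W^*_{a_{\ell-1}\alpha_\ell}.
\]
The closed walk $\alpha_0,a_0,\alpha_1,a_1,\dots$ in $\G$ has length
$2\ell\le L$. It never backtracks, even at its starting point.

Take $W=U$ and $n>L$. Then $\tr U(\gamma)$ is a sum over the assignments of a
sheet to each of the $2\ell$ positions of the walk. An assignment traces a
graph whose vertices are pairs (node, sheet). It can contribute only if its
edges above each $e\in\E$ form a partial matching, and we keep only such
assignments. Two of them have the same \emph{shape} if they differ by
type-preserving permutations of the sheets at each node. The set of shapes
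does not depend on $n$.

Consider a shape with $v$ vertices, of which $v_{ui}$ have type $i$ and lie
above the node $u$, and with $w$ edges. It contains
$\prod_{u,i}(n)_{v_{ui}}$ assignments. By~\eqref{eq:proba}, it contributes
\begin{equation}\label{eq:shape}
 \chi_s\,n^{v-w}R(1/n)
\end{equation}
to $\Ex_s\tr U(\gamma)$. The number $\chi_s$ is a product of $w$ Fourier
coefficients, whose orders are the net numbers of crossings of the edges.
The function $R$ is rational, and $R(0)$ is the product of the entries
$T_e(i,j)$ over the $w$ edges. Its numerator has degree at most
$v+w\le2L$, and its denominator divides
\[
 g(z)\egaldef\prod_{h=1}^L(1-hz)^{2K|\E|}.
\]
Since the walk never backtracks, the graph of a shape is connected and all
its degrees are at least $2$. Hence $v\le w$, with equality only for a cycle.

It follows that $n^{-1}\Ex_s\tr M[U]^k=f_s(1/n)$, where $f_s$ is a rational
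function such that
\[
 f_s(0)=K\tr\Delta^k,
\]
and $gf_s$ is a real polynomial of degree at most $d\egaldef(3+2K|\E|)L$.

The derivative $f_s'(0)$ collects the shapes that are cycles. The walk goes
around such a cycle a number $h\ge1$ of times, always in the same direction.
If $h\ge2$, then $\chi_s$ does not depend on $s$. If $h=1$, the $2\ell$
vertices are distinct and $\chi_s=s^{2\ell}$. There is exactly one such shape
for each sequence of $2\ell$ types; the matching condition holds because the
walk does not backtrack. The sum of $\chi_sR(0)$ over these shapes is thus
$s^{2\ell}\tr T(\gamma)$. Comparing with~\eqref{eq:expansion} for $W=sT$, we
obtain
\begin{equation}\label{eq:key}
 f_s'(0)-f_{s_0}'(0)=\tr M[sT]^k-\tr M[s_0T]^k.
\end{equation}

\smallskip\noindent\emph{Step 4: the polynomial method.}
By~\eqref{eq:phases},
\[
 |f_s(1/n)|\le m_k\egaldef K\dim H\cdot\rho_*^k
\]
for all multiples $n>L$ of $n_0$. Letting $n\to\infty$ gives
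$K|\tr\Delta^k|\le m_k$ for every $k$, and so $\rho(\Delta)\le\rho_*$.

We now argue as in~\cite{CGTV}. Let $F=g\,(f_s-f_{s_0})$ and
$z_0=1/(4n_0d^2)$. At the points $1/(n_0h)$, $h\ge4d^2$, we have $0<g\le1$ and
therefore $|F|\le2m_k$. Every point of $[0,z_0]$ is within $z_0/(4d^2)$ of one
of them. By~\eqref{eq:markov},
\[
 \max_{[0,z_0]}|F|\le2m_k+\tfrac12\max_{[0,z_0]}|F|,
\]
and a second use of~\eqref{eq:markov} gives $|F'(0)|\le32\,n_0d^4m_k$. Since
$g(0)=1$ and $f_s(0)=f_{s_0}(0)$, the number $F'(0)$ is equal
to~\eqref{eq:key}. As $d$ is proportional to $k$, the matrices $M[sT]$ and
$M[s_0T]$ satisfy~\eqref{eq:traces} with $r=\rho_*$.

Suppose that $M[s_0T]$ has an eigenvalue $\lambda$ with $|\lambda|>\rho_*$.
Then the polynomial $s\mapsto\det(\lambda-M[sT])$ vanishes on $\mathcal I$,
hence also at $s=0$. So $\lambda$ is an eigenvalue of $\Delta$, which
contradicts $\rho(\Delta)\le\rho_*$. Therefore $\rho(M[s_0T])\le\rho_*$, and it
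remains to let $s_0\to1$.
\end{proof}

\subsection{From doubly stochastic matrices to contractions}

The next step realizes a contraction as a part of a Markov operator. This is
the classical second quantization on a Gaussian space~\cite{Jan}; Gaussian
spaces have been used in a similar way in connection with~\cite{LS},
see~\cite{Kec}.

\begin{prop}\label{prop:contr}
For every family $T$ of complex matrices of a common size with
$\|T_e\|\le1$, one has $\rho(M[T])\le\rho_*$.
\end{prop}

\begin{proof}
Seen as real matrices of twice the size, the $T_e$ are simultaneously
unitarily equivalent to $T_e\oplus\overline{T_e}$. We may thus assume that they
are real, say of size $d$, and by continuity that $\|T_e\|<1$.

Let $Z,Z'$ be jointly Gaussian standard vectors in $\R^d$ with
$\Ex[ZZ'^{\top}]=T_e$, and let
\[
 (\Gamma_ef)(Z)\egaldef\Ex[f(Z')\mid Z].
\]
This is an operator on the space $\mathcal H$ of square integrable functions for
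the standard Gaussian measure. Its adjoint is obtained by exchanging $Z$ and
$Z'$. On linear functions, $\Gamma_e$ acts as $T_e$ and $\Gamma_e^*$ as
$T_e^\top$, so every eigenvalue of $M[T]$ is an eigenvalue of $M[\Gamma]$. After
separate orthogonal changes of the variables $Z$ and $Z'$, the matrix $T_e$ is
diagonal, with entries $\sigma_j\in[0,1)$, and $\Gamma_e$ multiplies the Hermite
polynomial of multi-degree $(h_j)$ by $\prod_j\sigma_j^{h_j}$. Hence $\Gamma_e$ is
compact, and so is $M[\Gamma]-\Delta\otimes I$.

Suppose that $M[T]$ has an eigenvalue $\lambda$ with $|\lambda|>\rho_*$. Since
$\rho_*\ge\rho(\Delta)$, it is an isolated point of the spectrum of $M[\Gamma]$.

Cut each coordinate axis into $2^h$ intervals of equal Gaussian measure, and let
$E_h$ be the conditional expectation on the resulting boxes. Then $E_h\to I$
strongly, and by compactness $E_h\Gamma_eE_h\to\Gamma_e$ in norm. On the range of
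$E_h$, in the basis of normalized indicator functions, this operator has the
matrix
\[
 T^{(h)}_e(i,j)=\mathbb P(Z'\in\text{box }j\mid Z\in\text{box }i),
\]
which is doubly stochastic because the boxes have equal measure. The operator
$M[E_h\Gamma E_h]$ is the direct sum of $M[T^{(h)}]$ and of copies of $\Delta$.
By Proposition~\ref{prop:stoch}, its spectral radius is at most $\rho_*$, so the
integral of its resolvent on a small circle around $\lambda$ vanishes. By norm
convergence, the same is true for $M[\Gamma]$. But this last integral gives the
Riesz projection at $\lambda$, which is not zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Proposition~\ref{prop:dual}, $\Sigma$ is the union of the spectra of the
$M[U]$ over the compact set of unitary families of size $D$. It is therefore
compact and nonempty, and the two maxima in~\eqref{eq:main} are equal. They are
at least $\rho_*$, since by~\eqref{eq:resolvent} $\Sigma$ contains the spectrum
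of every cover. They are at most $\rho_*$ by Proposition~\ref{prop:contr}. This
proves~\eqref{eq:main} and (iii).

The direct part of (i) is now clear. Conversely, the continuous function
$U\mapsto\rho(M[U])$ is smaller than $1$ at $U=I$ and never equals $1$. The
unitary group being connected, its maximum is smaller than $1$.

For (ii), choose $r'\in(\rho_*,r)$. Inequality~\eqref{eq:resolvent} remains true,
with constant $c_\lambda/2$, in the disc of radius $c_\lambda/2$ around $\lambda$.
Finitely many such discs cover the circle of radius $r'$, so the resolvents of
all covers are uniformly bounded on it. Cauchy's formula gives
$\|M[U]^k\|\le c\,r'^k$, with the same $c$ for all covers $U$. The norm
$|x|=\sup_{k\ge0}r'^{-k}\|M[U]^kx\|$ then satisfies
\[
 \|x\|\le|x|\le c\|x\|,\qquad |M[U]x|\le r'|x|.
\]
Let $\Phi$ be the nonlinear map of one period on the cover. Each of its components
is a smooth function of a bounded number of coordinates, each coordinate appears
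in a bounded number of components, and the derivatives on the unit ball are
bounded independently of the cover. Hence $\|\Phi(x)-M[U]x\|\le c'\|x\|^2$ for
$\|x\|\le1$, and
\[
 |\Phi(x)|\le(r'+cc'|x|)\,|x|\le r|x|
 \qquad\text{whenever}\quad|x|\le\min\{1,(r-r')/(cc')\}.
\]
Iterating this inequality proves (ii). \qed

\paragraph{Remark}
In~\cite{FLF}, stability is restored by a temperature parameter $\epsilon$, which
replaces $b_a$ by $\epsilon b_a+(1-\epsilon)\prod_\alpha b_\alpha$ and so multiplies
$J$ by $\epsilon$. For parallel updates, the threshold for stability on all covers
is exactly $\epsilon=1/\rho_*$. Proposition~\ref{prop:contr} shows in addition that
$\rho_*$ cannot increase if each factor receives its own $\epsilon_a\in[0,1]$
(multiply $T_{a\alpha}$ by $\sqrt{\epsilon_a}$), and in particular if factors are
deleted. Consider a space-time graph with time-independent data and factors of
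bounded duration. Every finite time window is a part of a cover of one fixed graph,
in which time is periodic. One test on that graph is thus valid for windows of all
lengths.

\section{Explicit conditions and toy models}\label{sec:explicit}

In this section the updates are parallel, so that $M=J$.

\subsection{A single semidefinite test}

The spectral parameter can be removed at the cost of a constant factor. Let $\nu$
be the infimum of the $t>0$ for which there are positive definite
$P=\bigoplus_eP_e$ and $Q=\bigoplus_eQ_e$ such that
\begin{equation}\label{eq:lmi}
 BQB\prec P,\qquad APA\prec t^2Q.
\end{equation}
There is again one linear matrix inequality per node, and $\nu<1$ amounts to the
feasibility of~\eqref{eq:lmi} at $t=1$. This is the block diagonal scaling of robust
control, and the duality argument below is standard there~\cite{DP}. The new point
is the comparison with covers.

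\begin{prop}\label{prop:nu}
One has $\rho_*\le\nu\le\rho(\bar J)$ and $\nu\le4\rho_*$. If all factors are
pairwise, then $\nu\le2\rho_*$.
\end{prop}

\begin{proof}
Inequalities~\eqref{eq:lmi} give $J^\top PJ\preceq t^2P$, and they pass to covers.
Hence $\rho_*\le\nu$.

Let $0<t<\nu$. As $P$ and $Q$ range over the symmetric block diagonal operators, the
quadruples $(P,Q,P-BQB,t^2Q-APA)$ form a linear space that misses the open positive
definite cone. So this space is orthogonal to a nonzero quadruple $(X',Y',X,Y)$ of
positive semidefinite operators, which means that for all $e$
\[
 X'_{ee}+X_{ee}=(AYA)_{ee},\qquad Y'_{ee}+t^2Y_{ee}=(BXB)_{ee}.
\]
If $X$ were zero, all four operators would be zero. Write $X=xx^\top$ and
$Y=yy^\top$, with $x\ne0$ and $y$ in $H\otimes\R^{\dim H}$. Then
\[
 x_ex_e^\top\preceq(Ay)_e(Ay)_e^\top,\qquad
 t^2y_ey_e^\top\preceq(Bx)_e(Bx)_e^\top.
\]
An inequality $uu^\top\preceq vv^\top$ implies that $u$ is $v$ multiplied on the
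right by a contraction. There are therefore families of real contractions $V$ and
$W$ with $x=VAy$ and $ty=WBx$, so that
\begin{equation}\label{eq:VW}
 VAWB\,x=t\,x.
\end{equation}
Taking norms gives $t\|x_e\|\le\sum_f\bar J_{ef}\|x_f\|$, and so
$t\le\rho(\bar J)$.

In~\eqref{eq:VW}, the two directions of an edge carry unrelated contractions. To
relate them, put $T_e=(\zeta V_e+\bar\zeta W_e^\top)/2$ for $|\zeta|=1$. Then
\[
 J[T]=\zeta^2\Psi(\bar\zeta^2),\qquad
 \Psi(z)\egaldef\tfrac14(V+zW^\top)A(W+zV^\top)B.
\]
By Proposition~\ref{prop:contr}, $\rho(\Psi(z))\le\rho_*$ on the unit circle. Since
$\tr\Psi(0)^k$ is the mean of $\tr\Psi(z)^k$ on this circle, it is $O(\rho_*^k)$.
Thus $t/4\le\rho(\Psi(0))\le\rho_*$.

In the pairwise case, take instead, for each $a=\{\alpha,\beta\}$,
\[
 T_{a\beta}=I,\qquad T_{a\alpha}=\tfrac12\bigl(\zeta V_{a\alpha}W_{a\beta}
 +\bar\zeta\,(V_{a\beta}W_{a\alpha})^\top\bigr).
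\]
Then $J[T]=\zeta\Psi(\bar\zeta^2)$, where $\Psi$ is now affine and
$\Psi(0)=VAWB/2$. The same argument gives $t\le2\rho_*$.
\end{proof}

For binary pairwise models, $\bar J$ is diagonally similar to the entrywise modulus
of the Jacobian of~\cite{FLF}, whose row sums are smaller than $1$
under~\eqref{eq:old}. The condition $\nu<1$ therefore contains those
of~\cite{FLF,MLF,WF}.

\subsection{A vertex by vertex condition}

For pairwise models, write $\V(\alpha)$ for the set of neighbors of $\alpha$, drop the
index $a$, and let $|C_{\alpha\beta}|=(C_{\alpha\beta}C_{\beta\alpha})^{1/2}$. For
$t>0$, define on $H_\alpha$
\[
 G_\alpha(t)\egaldef\sum_{\beta\in\V(\alpha)}
 |C_{\alpha\beta}|\,\bigl(t+|C_{\alpha\beta}|\bigr)^{-1}.
\]

\begin{prop}\label{prop:vertex}
Let $t>0$ and $t\ge\mu_2$. If $G_\alpha(t)\preceq I$ for all $\alpha$, then
$\rho_*\le t$. In particular, $\rho_*<1$ if $G_\alpha(1)\prec I$ for all $\alpha$. If
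the alphabets have the same size and $G_\alpha(t)=I$ for all $\alpha$, then
$\rho_*=t$.
\end{prop}

\begin{proof}
The hypothesis passes to covers, so it is enough to bound $\rho(J)$. The operator
$|A|=(A^2)^{1/2}$ is block diagonal, with blocks $|C_{\alpha\beta}|$. Writing
$A=|A|^{1/2}\operatorname{sgn}(A)|A|^{1/2}$, we get
$\rho(J)\le\bigl\||A|^{1/2}B|A|^{1/2}\bigr\|$. Now $B=EE^\top-I$, where $E$ copies a
vector of $H_\alpha$ to all the edges at $\alpha$. Therefore
$|A|^{1/2}B|A|^{1/2}\succeq-|A|\succeq-tI$. The upper bound
$|A|^{1/2}B|A|^{1/2}\preceq tI$ says that $(t+|A|)^{-1/2}|A|^{1/2}E$ is a contraction,
which is the hypothesis. The second assertion follows by taking $t$ slightly below $1$.

For the last one, identify all the $H_\alpha$ with $\R^d$ and write
$C_{\alpha\beta}=|C_{\alpha\beta}|O_{\alpha\beta}$, with $O_{\alpha\beta}$ orthogonal and
$O_{\beta\alpha}=O_{\alpha\beta}^\top$. For $a=\{\alpha,\beta\}$, put
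$U_{a\alpha}=O_{\alpha\beta}$ and $U_{a\beta}=I$. Define $x\in H\otimes\R^d$ by the
$d\times d$ matrices $x_{a\alpha}=|C_{\alpha\beta}|(t+|C_{\alpha\beta}|)^{-1}$, for both
ends $\alpha$ of each $a$. Then $(Bx)_{a\beta}=I-x_{a\beta}=t(t+|C_{\beta\alpha}|)^{-1}$,
and
\[
 (J[U]x)_{a\alpha}=C_{\alpha\beta}\,(Bx)_{a\beta}\,O_{\alpha\beta}^\top=t\,x_{a\alpha}.
\]
Proposition~\ref{prop:contr} gives $\rho_*\ge t$.
\end{proof}

\subsection{Three toy models}\label{sec:toys}

\paragraph{One traffic pattern per edge}
Take a pairwise model with $N$ equally likely states. Each edge is labeled by a state,
and each vertex meets two edges of every label. An edge labeled $j$ has the belief
\[
 \frac{1+\kappa\,u_j(\tau)u_j(\tau')}{N^2},\qquad
 u_j(\tau)=\frac{N\mathbf 1_{\{\tau=j\}}-1}{\sqrt{N-1}},\qquad 0<\kappa<1.
\]
Its correlation operator is $\kappa u_ju_j^\top$. The $u_j$ are unit vectors with
$\sum_ju_ju_j^\top=\frac N{N-1}I$, so
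$G_\alpha(t)=\frac{2N}{N-1}\frac{\kappa}{t+\kappa}I$. By Proposition~\ref{prop:vertex},
\[
 \rho_*=\frac{N+1}{N-1}\,\kappa,\qquad\text{while}\qquad
 \rho(\bar J)=\lambda_1\mu_2=(2N-1)\,\kappa.
\]
Here one can take $O_{\alpha\beta}=I$, so $\rho_*$ is also the spectral radius on the
graph itself. The admissible correlation goes from $1/5$ to $1/2$ when $N=3$, and the
ratio of the two thresholds is unbounded as $N$ grows.

\paragraph{Covers of bounded size are not enough}
Take three equally likely states on a connected $4$-regular graph, and
$C_{\alpha\beta}=\kappa O_{\alpha\beta}$ with plane rotations
$O_{\alpha\beta}=O_{\beta\alpha}^\top$. The beliefs are positive for $0<\kappa<1/2$, and
Proposition~\ref{prop:vertex} gives $\rho_*=3\kappa$. Assume that the total angle along
some cycle is an irrational multiple of $\pi$, and that a finite cover has an eigenvector
$x$ with eigenvalue $3\kappa\zeta$, $|\zeta|=1$. Since $\|A\|=\kappa$ and the eigenvalues
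of $B$ are $3$ and $-1$, we have $Bx=3x$. This means that $x_{a\alpha}=v_\alpha$ depends
only on the vertex $\alpha$ of the cover. Then $\zeta v_\alpha=O_{\alpha\beta}v_\beta$ for
all neighbors, so $v$ vanishes nowhere on some connected component, and $\zeta^2=1$. A
multiple of the cycle lifts to a closed walk in that component. A positive power of an
irrational rotation would then have the eigenvalue $\pm1$, which is impossible.

The supremum $\rho_*$ is thus not attained. For any $n$, if $\kappa$ is slightly larger
than $1/3$, all covers with at most $n$ sheets are stable, and some larger cover is not.

\paragraph{The spectral parameter is needed}
Take a connected factor graph with variables $\tau_\alpha=\pm1$, in which all variables
and all factors have degree $3$. For $a=\{\alpha,\beta,\gamma\}$, let
\[
 b_a=\tfrac18\bigl(1+\sigma_a\kappa\,
 (\tau_\alpha\tau_\beta+\tau_\beta\tau_\gamma+\tau_\gamma\tau_\alpha)\bigr),
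 \qquad 0<\kappa<\tfrac13,
\]
where both signs $\sigma_a=\pm1$ occur. Multiplying the rows of $J$ by the signs
$\sigma_a$ gives $\bar J$ and preserves the inequality $J^\top PJ\preceq t^2P$. Hence
$\nu=\rho(\bar J)=4\kappa=\|A\|\,\|B\|$.

If $\rho_*=4\kappa$, then by~\eqref{eq:main} some $J[U]$ has an eigenvector $x$ with an
eigenvalue $\lambda$ of modulus $4\kappa$. Equality in the norm bounds forces $x$ to be
constant on the edges at each variable, and $U^*x$ to be constant on the edges at each
factor. So no $x_e$ vanishes, and $\lambda=4\kappa\sigma_a$ for all $a$, a contradiction.
Therefore $\rho_*<\nu$. Both are proportional to $\kappa$, so $\rho_*<1<\nu$ when $\kappa$
is slightly larger than $1/4$. The certificates~\eqref{eq:cert} then prove stability on
all covers, while~\eqref{eq:lmi} fails.

\section{Conclusion and perspectives}\label{sec:conclusion}

The largest growth rate of linearized BP over the finite covers of a graph is given by a
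finite-dimensional problem on the graph itself. This yields the best local stability
condition for all alphabets, factors and periodic schedules. For parallel updates, a
single semidefinite test comes within a constant factor of it. A particular graph can of
course be stable when $\rho_*>1$, but this then depends on the way its cycles close, and
is lost on some cover.

Some questions remain:
\begin{itemize}
\item when $\rho_*=1$, stability may depend on nonlinear terms, and we make no claim;
\item the exact test is a one-parameter family of semidefinite problems. We do not know
whether $\rho_*$ can be approximated to arbitrary precision in polynomial time, nor
whether the constants $2$ and $4$ of Proposition~\ref{prop:nu} can be lowered;
\item our proof gives no useful bound on the size of the smallest unstable cover in terms
of $\rho_*-1$.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BC} C.~Bordenave and B.~Collins, \emph{Eigenvalues of random lifts and
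polynomials of random permutation matrices}, Ann. of Math. \textbf{190} (2019);
arXiv:1801.00876.

\bibitem{CGTV} C.-F.~Chen, J.~Garza-Vargas, J.~A.~Tropp and R.~van Handel, \emph{A new
approach to strong convergence}, arXiv:2405.16026 (2024).

\bibitem{DP} G.~E.~Dullerud and F.~Paganini, \emph{A Course in Robust Control Theory: a
Convex Approach}, Springer, 2000.

\bibitem{FLF} C.~Furtlehner, J.-M.~Lasgouttes and A.~de La Fortelle, \emph{Belief
propagation and Bethe approximation for traffic prediction}, INRIA Research Report 6144
(2007); arXiv:physics/0703159.

\bibitem{Jan} S.~Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{Kec} A.~S.~Kechris, \emph{Weak containment in the space of actions of a free
group}, Israel J. Math. \textbf{189} (2012).

\bibitem{LCD} C.~Langbort, R.~S.~Chandra and R.~D'Andrea, \emph{Distributed control design
for systems interconnected over an arbitrary graph}, IEEE Trans. Automat. Control
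\textbf{49} (2004).

\bibitem{LS} A.~Lubotzky and Y.~Shalom, \emph{Finite representations in the unitary dual
and Ramanujan groups}, Contemp. Math. \textbf{347} (2004).

\bibitem{MLF} V.~Martin, J.-M.~Lasgouttes and C.~Furtlehner, \emph{Local stability of
belief propagation algorithm with multiple fixed points}, arXiv:1207.4597 (2012).

\bibitem{McK} T.~McKenzie, \emph{An Alon--Boppana bound for the non-backtracking
operator}, arXiv:2609.17529 (2026).

\bibitem{MK} J.~M.~Mooij and H.~J.~Kappen, \emph{Sufficient conditions for convergence of
the sum-product algorithm}, IEEE Trans. Inform. Theory \textbf{53} (2007), 4422--4437.

\bibitem{RT} N.~Ruozzi and S.~Tatikonda, \emph{Message-passing algorithms for quadratic
minimization}, J. Mach. Learn. Res. \textbf{14} (2013).

\bibitem{Von} P.~O.~Vontobel, \emph{Counting in graph covers: a combinatorial
characterization of the Bethe entropy function}, IEEE Trans. Inform. Theory \textbf{59}
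(2013).

\bibitem{Wat} Y.~Watanabe, \emph{Gaussian belief propagation and periodic Jacobi matrices
on trees: spectral curve, antibound poles, and fixed points}, arXiv:2611.29381 (2026).

\bibitem{WF} Y.~Watanabe and K.~Fukumizu, \emph{Loopy belief propagation, Bethe free energy
and graph zeta function}, arXiv:1103.0605 (2011).

\end{thebibliography}

\end{document}
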